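# Fake Features Can Beat Optimally Tuned Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear model, a large number of weak fake features, i.e., inputs that are independent of the data, reproduces ridge regression. Such features can therefore replace a tuned ridge penalty, but they cannot improve on it. This paper shows that ReLU networks behave differently. We identify the regularizer that fake features induce in a minimum-norm interpolating network. It is the same at every depth, and it discounts neurons that are rarely inactive. We then prove a non-asymptotic high-probability bound on the generalization error, and use it to show that interpolation with fake features can beat every choice of weight decay by a polynomial factor. Up to logarithms, the excess errors are $n^{-1}$ against $n^{-2/(L+1)}$ for a linear target at depth $L$, and $n^{-4/5}$ against $n^{-8/11}$ for the square root function on $[0,1]$.

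## I. Introduction

Inputs that carry no information about the output can still improve an estimator. Hellkvist, Özçelikkale and Ahlén [1] call such inputs *fake features*, and they bound the error of ridge regression in their presence. In their experiments, fake features compensate for a ridge parameter that is too small. Once that parameter is tuned, it is best to have none. They name non-linear models as an important next step. We ask whether their conclusion survives there: *can fake features achieve something that tuned explicit regularization cannot?*

For linear models the mechanism is well understood. Minimum-norm interpolation with infinitely many weak fake features is ridge regression [2], and tuning their power recovers optimally tuned ridge regression [3]. The same mechanism underlies benign overfitting [4], [5]. That theory has been extended to other norms [6] and to single-index networks [7].

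For neural networks, interpolation can match kernel ridge regression in the kernel regime [8], [9]. Outside that regime, benign overfitting is known for particular classification models [10], [11]. Without fake features, univariate minimum-norm ReLU interpolation is inconsistent [12]. Mentch and Zhou [13] observed empirically that bagging with noise features can outperform a tuned random forest. We know of no earlier proof that fake features outperform tuned weight decay.

**Contributions:** Theorem 1 determines the implicit regularizer of fake features in ReLU networks of any depth. Theorem 2 gives a finite-sample bound for minimum-norm interpolators, for arbitrary bounded data with non-degenerate noise. Theorems 3 and 4, our main results, answer the question above affirmatively. Their lower bounds hold for all values of the weight decay parameter simultaneously, so they also apply when it is tuned on the test error.

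## II. Problem Statement

### A. Data generation:

The pairs $(x_i,y_i)$, $i=1,\dots,n$, with $n\ge2$, are i.i.d. from a distribution $P$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $|y|\le1$. We write
$$y=f^*(x)+v,\qquad \mathbb E[v\mid x]=0,\qquad \mathbb E[v^2\mid x]\ge\sigma_v^2>0 .$$
Missing features in the sense of [1] are absorbed in $v$. Population and sample averages are denoted by $P$ and $P_n$, and $\|h\|_P^2=Ph^2$.

### B. Misspecified model:

Each input is extended by $p_F$ fake features $a_i\sim\mathcal N(0,\frac{\kappa}{p_F}I)$, independent of everything else. They form the rows of $A_F\in\mathbb R^{n\times p_F}$. Their total power is $\kappa$, and we put
$$\varepsilon=\sqrt{\kappa/n}.$$

The model is a ReLU network of depth $L\ge2$,
$$h_0=(x,a),\qquad h_l=(W_lh_{l-1}+b_l)_+,\qquad F(x,a)=W_Lh_{L-1}+b_L .$$
The first hidden layer has at least $n^2$ neurons, and the other widths are arbitrary. Biases are not penalized. Let
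$$\Omega=\sum_l\|W_l\|_{\rm F}^2,\qquad \Pi=\prod_l\|W_l\|_{\rm F}.$$
Then $\Omega\ge L\Pi^{2/L}$, and equality can be reached without changing $F$.

*Weight decay* solves
$$\min\ P_n(y-F)^2+\lambda\Omega. \tag{1}$$
For $\lambda=0$, we minimize $\Omega$ among the minimizers of the training error. If $p_F\ge n$, this gives a *minimum-norm interpolator*, which minimizes $\Pi$ subject to $F(x_i,a_i)=y_i$.

We also consider the constrained problem
$$\min\ P_n(y-F)^2\quad\text{subject to}\quad \Pi\le B. \tag{2}$$
Every solution of (1) solves (2) for some $B$. Solutions exist, because the biases can be taken bounded without changing the fitted values. Our results hold for all global solutions.

### C. Generalization Error:

Let $[t]$ denote $t$ clipped to $[-1,1]$. For a new sample, with new fake features, let
$$J_y=\mathbb E\big(y_*-[F(x_*,a_*)]\big)^2,\qquad \mathcal E=J_y-\mathbb Ev^2=\mathbb E\big([F(x_*,a_*)]-f^*(x_*)\big)^2 .$$

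**Remark 1** (The linear case). As $p_F\to\infty$, we have $A_FA_F^{\rm T}\to\kappa I$. A linear interpolator with coefficients $\beta$ on $x$ and residuals $r_i=y_i-\beta^{\rm T}x_i$ then needs squared norm $\|\beta\|^2+\|r\|^2/\kappa$. Minimizing this is ridge regression [2].

## III. Generalization Error Bound

We first give the counterpart of Remark 1 for networks. Fix $x_1,\dots,x_n$, the values $g\in\mathbb R^n$ of some function at these points, and $r\in\mathbb R^n$. Let $A_FA_F^{\rm T}=\kappa I$. Define $\Pi_\kappa(g,r)$ as the infimum of $\Pi$ over depth-$L$ networks of any widths with
$$F(x_i,0)=g_i,\qquad F(x_i,a_i)=g_i+r_i .$$
Minimum-norm interpolation amounts to minimizing $\Pi_\kappa(g,y-g)$ over $g$.

Put $\mu(I)=\sum_{i\in I}r_i^2/\|r\|^2$ and
$$R_r(g)=\inf\sum_j|c_j|\sqrt{\mu\{i:w_j^{\rm T}x_i+b_j<0\}} .$$
The infimum is over all representations, on the sample, of the form
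$$g(x)=c_0+\sum_{j=1}^k c_j(w_j^{\rm T}x+b_j)_+,\qquad \|w_j\|=1,\quad c_j\neq0 . \tag{3}$$

**Theorem 1.** *If no $r_i$ is zero, then for every $L\ge2$,*
$$\Pi_\kappa(g,r)=\frac{\|r\|}{\sqrt\kappa}+R_r(g)+o(1)\qquad\text{as }\kappa\to0 .$$

Proof: See Appendix B.

At depth two, weight decay penalizes $\sum_j|c_j|$ [14], [15]. Fake features multiply each term by the square root of the share of residual energy on which that neuron is inactive. To this order, affine functions are free and additional layers change nothing.

Theorem 1 is a limit at fixed $(g,r)$. The next result gives the finite-sample consequences of the same mechanism.

**Theorem 2.** *There are constants $C_0,C$, depending only on $\sigma_v$, such that the following holds. Let $\kappa\ge C_0L^5d\log n$ and $p_F\ge n$. Fix $g$ of the form (3) with $k<n^2$ and $|g(x)|\le2$ almost surely. Fix margins $\tau_j>0$ with $\sum_j|c_j|\tau_j\le1$, and let $q_j=P(w_j^{\rm T}x+b_j<\tau_j)$. Then, with probability at least $1-1/n$, every minimum-norm interpolator satisfies*
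$$\mathcal E\le C\Big(\|g-f^*\|_P^2+\sum_j|c_j|\Big(\frac{\varepsilon^2}{\tau_j}+\tau_jq_j\Big)+\varepsilon^2+\sqrt{\frac n{p_F}}\Big). \tag{4}$$

Proof: See Appendix C.

Three choices of the margins are instructive.

1. Let $V=\sum_j|c_j|\le1/\varepsilon$ and $\tau_j=\varepsilon$. The sum in (4) is then at most $2\varepsilon V$. The smallest admissible $\kappa$ gives the familiar order $V/\sqrt n$, up to factors polynomial in $L$, $d$ and $\log n$.
2. When the margins $\tau_j=\varepsilon/\sqrt{q_j}$ are admissible, the sum is $2\varepsilon\sum_j|c_j|\sqrt{q_j}$. This is the discount of Theorem 1.
3. An affine function with slope $\beta$ is a single neuron with a large bias and $q_1=0$. With $\tau_1=1/\|\beta\|$, it costs only $\varepsilon^2\|\beta\|^2$.

**Remark 2.** Other data-dependent weightings of neurons arise from minima stability [16] and from dropout [17]. Weighted variation spaces are studied in [18]. Here the weighting comes from the plain Euclidean norm of the weights. The proofs use the path decomposition of [14] and the layer-peeling argument of [19].

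## IV. Trade-offs between Weight Decay and Fake Features

### A. A linear target, at any depth

Let $m=\lceil\log_2n\rceil$, $d=m+1$ and $0<q\le1/4$. Draw $x=(x^{(0)},\dots,x^{(m)})$ as follows:

- with probability $1/2$, uniformly from the cube $\{0\}\times\{\pm m^{-1/2}\}^m$;
- with probability $q$, as $e_0=(1,0,\dots,0)$;
- otherwise, as $0$.

Let $y=x^{(0)}/2+v$, where $v$ is uniform on $\{\pm1/2\}$ and independent of $x$.

**Theorem 3.**

*(a) Let $\kappa=C_0L^5d\log n$ and $p_F\ge n^3$. For each $q$, with probability at least $1-1/n$, every minimum-norm interpolator has*
$$\mathcal E\le CL^5(\log n)^2/n .$$

*(b) Let $p_F=0$ and $q=n^{-2/(L+1)}m^{-4}$. With probability tending to one, uniformly in $L$, every solution of (1), for every $\lambda\ge0$, has $\mathcal E\ge q/100$.*

*(c) Let $p_F=0$ and $q=n^{-2/3}m^{-4}$. With probability tending to one, uniformly in $L$, every solution of (2), for every $B$, has $\mathcal E\ge q/100$.*

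Proof: See Appendix D.

At depth $L\asymp\log n$, the error of tuned weight decay thus decreases at best polylogarithmically. Interpolation with fake features keeps the rate $1/n$ up to logarithms.

### B. A fixed univariate problem

The distribution above depends on $n$, and its difficulty comes from one rare linear feature. The next example has neither property.

**Theorem 4.** *Let $L=2$, let $x$ be uniform on $[0,1]$, and let $y=\sqrt x/2+v$ with $v$ as above. There are constants $c,C>0$ such that the following hold with probability tending to one.*

*(a) If $\kappa=n^{-3/5}$ and $p_F\ge n^3$, every minimum-norm interpolator has*
$$\mathcal E\le Cn^{-4/5}(\log n)^3 .$$

*(b) If $p_F=0$, every solution of (1), for every $\lambda\ge0$, has*
$$\mathcal E\ge cn^{-8/11}(\log n)^{-4}.$$
*This remains true if an unpenalized linear skip connection is added to the network.*

Proof: See Appendix E.

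Weight decay charges the same price for a kink anywhere. A price low enough to resolve the singularity at $0$ lets the network fit noise in the interior. Fake features lower the price near the boundary only. The dichotomy between small and large $\lambda$ in our lower bounds is in the spirit of the slow-rate lower bounds for penalized linear regression in [20].

## V. Conclusions

In ReLU networks, fake features induce a regularizer that differs from weight decay, and it can be polynomially better than weight decay at its best tuning. The linear rule that fake features are useless once the penalty is tuned therefore fails at every depth $L\ge2$.

The results concern global minimizers, and we have not analyzed gradient descent. We do not claim that fake features win on every problem. The dependence on $p_F$, $L$ and $d$ has not been optimized.

## Appendix

Throughout, $s$ and $s_0$ are the largest and smallest singular values of $A_F$. The constants $c,C>0$ depend only on $\sigma_v$ and may change from line to line.

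### A. Two deterministic lemmas

The first lemma shares the residual among the neurons that represent $g$.

**Lemma 1.** *Let $g$ be as in (3) and $r\in\mathbb R^n$. Let $\theta_0,\dots,\theta_k>0$ sum to one. For $j\ge1$, let $I_j$ contain every $i$ with $w_j^{\rm T}x_i+b_j<\theta_j|r_i|/|c_j|$, and put $\zeta_i=\sum_{j\ge1}\theta_j\mathbf 1\{i\in I_j\}$. At every depth there is a network with $k+1$ first-layer neurons such that $F(x_i,0)=g(x_i)$, $F(x_i,a_i)=g(x_i)+r_i$, and*
$$s_0^2\Pi^2\le\sum_ir_i^2\Big(1+\zeta_i+\frac{\zeta_i^2}{\theta_0}\Big)+s_0^2\sum_{j\ge1}\frac{c_j^2}{\theta_j}.$$

*Proof.* Let $z_{ji}=\theta_jr_i\mathbf 1\{i\notin I_j\}$ for $j\ge1$, and $z_{0i}=(\theta_0+\zeta_i)r_i$. Then $\sum_jz_j=r$. Choose $u_j$ with $A_Fu_j=z_j$ and $\|u_j\|\le\|z_j\|/s_0$. For large $b$, the network
$$F=c_0+\sum_{j\ge1}c_j\big(w_j^{\rm T}x+b_j+u_j^{\rm T}a/c_j\big)_++(u_0^{\rm T}a+b)_+-b$$
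has the required values, because no perturbation crosses a kink.

Balancing each neuron's incoming and outgoing weights gives
$$\Pi=\|u_0\|+\sum_{j\ge1}\big(c_j^2+\|u_j\|^2\big)^{1/2}.$$
By the Cauchy–Schwarz inequality,
$$\Pi^2\le\sum_{j\ge0}\frac{\|u_j\|^2}{\theta_j}+\sum_{j\ge1}\frac{c_j^2}{\theta_j}.$$
Also $\sum_jz_{ji}^2/\theta_j=r_i^2(1+\zeta_i+\zeta_i^2/\theta_0)$. For $L>2$, pass the output through single neurons with unit weights and a large offset. This leaves $\Pi$ unchanged. ∎

The second lemma shows that an efficient network cannot often switch its neurons off. Take any network with $\Pi>0$, and put
$$f=F(\cdot,0),\qquad r_i=F(x_i,a_i)-f(x_i),\qquad D=1-\frac{\|r\|}{s\Pi}.$$
Let $\bar r=r/\|r\|$, or any unit vector if $r=0$.

Rescale every $W_l$ to unit Frobenius norm, so that the output is $F/\Pi$. Neurons without incoming weights are absorbed into the biases. For every other neuron $\nu$, let $G_\nu$ be its pre-activation divided by the norm of its incoming weights.

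In the first layer, $G_\nu=w_\nu^{\rm T}x+u_\nu^{\rm T}a+b_\nu$ with $\|w_\nu\|^2+\|u_\nu\|^2=1$. In later layers, the Cauchy–Schwarz inequality gives
$$G_\nu=b_\nu+\sum_{\nu'}c_{\nu\nu'}(G_{\nu'})_+,\qquad\sum_{\nu'}|c_{\nu\nu'}|\le1 .$$
We use the following quantities.

- Let $\pi_{\rm out}=1$ and $\pi_{\nu'}=\sum_\nu\pi_\nu|c_{\nu\nu'}|$. These path weights sum to at most one in each layer.
- Let $\alpha_\nu=\|w_\nu\|$ in the first layer, and $\alpha_\nu=\sum_{\nu'}|c_{\nu\nu'}|\alpha_{\nu'}$ afterwards.
- Let $g_\nu=G_\nu(\cdot,0)$, which is $\alpha_\nu$-Lipschitz.

**Lemma 2.** *Each hidden neuron has a number $D_\nu\ge0$ and a set $I_\nu$ of samples such that, with $\mu_\nu=\sum_{i\in I_\nu}\bar r_i^2$,*
$$\alpha_\nu^2+\mu_\nu\le2D_\nu,\qquad\sum_{i\notin I_\nu}\big(-g_\nu(x_i)\big)_+^2\le2s^2D_\nu .$$
*In every hidden layer, $\sum_\nu\pi_\nu D_\nu\le D$. Beyond the first layer, $\alpha_\nu^2\le2D$.*

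*Proof.* Let $\Delta_{\nu i}=|G_\nu(x_i,a_i)-g_\nu(x_i)|/s$, and define $\Delta^+_{\nu i}$ in the same way from $(G_\nu)_+$. Entrywise,
$$\Delta_\nu^+\le\Delta_\nu,\qquad\Delta_\nu\le\sum_{\nu'}|c_{\nu\nu'}|\Delta^+_{\nu'}. \tag{5}$$
The inequality $\alpha_\nu^2+\|\Delta_\nu\|^2\le1$ holds in the first layer. By (5) and the triangle inequality, it holds in all layers.

Set
$$D_\nu=1-\sum_i|\bar r_i|\Delta^+_{\nu i},\qquad I_\nu=\{i:\Delta^+_{\nu i}=0\}.$$
At the output, $\sum_i|\bar r_i|\Delta_{{\rm out},i}=1-D$. Iterating (5) gives $\sum_\nu\pi_\nu(1-D_\nu)\ge1-D$ in every hidden layer. Hence $\sum_\nu\pi_\nu D_\nu\le D$.

Next,
$$1-D_\nu\le\sqrt{1-\mu_\nu}\,\|\Delta_\nu^+\|\le\sqrt{(1-\mu_\nu)(1-\alpha_\nu^2)}\le1-\tfrac12(\mu_\nu+\alpha_\nu^2).$$
If $i\notin I_\nu$ and $g_\nu(x_i)<0$, then $G_\nu(x_i,a_i)>0$, so $-g_\nu(x_i)=s(\Delta_{\nu i}-\Delta^+_{\nu i})$. Moreover,
$$\|\Delta_\nu-\Delta_\nu^+\|^2\le\|\Delta_\nu\|^2-\|\Delta^+_\nu\|^2\le1-(1-D_\nu)^2\le2D_\nu .$$

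Finally, split $W_1=(W_x,W_a)$. The later layers are 1-Lipschitz, so $1-D\le\|W_a\|_{\rm F}$, and therefore $\|W_x\|_{\rm F}^2\le2D$. The Cauchy–Schwarz inequality gives $\alpha_\nu\le\|W_x\|_{\rm F}$ in the second layer, and later layers inherit this bound. ∎

For hidden $\nu$, define
$$\hat g_\nu=g_\nu+\Big(-\max_{\|x\|\le1}g_\nu\Big)_+,\qquad N_\nu=(-\hat g_\nu)_+ .$$
Put $\hat g_{\rm out}=f/\Pi$. On the unit ball, every hidden neuron satisfies
$$(g_\nu)_+=(\hat g_\nu)_+=\hat g_\nu+N_\nu,\qquad N_\nu\le\min\{(-g_\nu)_+,\,2\alpha_\nu\}. \tag{6}$$

### B. Proof of Theorem 1

Here $s=s_0=\sqrt\kappa$, and constants in $O(\cdot)$ may depend on everything except $\kappa$. ReLU neurons span all functions on a finite set. Thus $R_r$ is a finite seminorm on a finite-dimensional space, and so it is continuous.

*Upper bound.* Take a representation (3). Raising each $b_j$ slightly moves all samples off the kinks, without changing $I_j=\{i:w_j^{\rm T}x_i+b_j<0\}$. Neurons with no sample on their kink also span the space, so the resulting error can be cancelled at arbitrarily small cost. We may therefore assume that no sample lies on a kink.

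For fixed $t>0$ and small $s$, Lemma 1 applies with
$$\theta_j=\frac{|c_j|s}{\|r\|\sqrt{\mu(I_j)+t}},\qquad j\ge1 .$$
It gives
$$s^2\Pi^2\le\|r\|^2+2s\|r\|\sum_j|c_j|\sqrt{\mu(I_j)+t}+O(s^2).$$
Take square roots, let $s\to0$, and then let $t\to0$.

*Lower bound.* It suffices to consider networks with $\Pi=\|r\|/s+O(1)$, for which $D=O(s)$. Applying (6) in layers $2,\dots,L-1$ gives
$$f/\Pi=\text{const}+\sum_{\text{layer }1}c'_\nu(g_\nu)_++\sum_{\text{layers }2,\dots,L-1}c'_\nu N_\nu,\qquad|c'_\nu|\le\pi_\nu .$$

If $I_\nu\neq\emptyset$, then $2D_\nu\ge\min_i\bar r_i^2$. For a neuron in the last sum, Lemma 2 and (6) therefore give
$$N_\nu(x_i)\le s\sqrt{2D_\nu}+O(\sqrt D\,D_\nu).$$
That sum thus contributes $\Pi\cdot O(s\sqrt D+D^{3/2})=O(\sqrt s)$ to $f(x_i)$. Drop it.

In the first sum, raise the bias of $\nu$ by $s\sqrt{2D_\nu}$. This also changes $f(x_i)$ by $O(\sqrt s)$. Afterwards, $\nu$ is negative only at samples in $I_\nu$. We obtain a vector $g'=g+O(\sqrt s)$ with
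$$R_r(g')\le\Pi\sum_{\text{layer }1}\pi_\nu\alpha_\nu\sqrt{\mu_\nu}\le\Pi D=\Pi-\|r\|/s .$$
Continuity of $R_r$ finishes the proof. ∎

### C. Proof of Theorem 2

Put $\Lambda=d\log n$. Since $\mathcal E\le4$, we may assume that $\varepsilon$ and $n/p_F$ are below a small constant. Then $n$ is large, $\Lambda/n$ is small and $L\le n$. Steps 1 and 2 use no other lower bound on $\kappa$.

**Step 1: the basic inequality.** With probability at least $1-2e^{-2n}$, both $s$ and $s_0$ lie in $\sqrt\kappa\,(1\pm3\sqrt{n/p_F})$ [21, eq. (2.3)].

For a minimum-norm interpolator, take $f,r,D$ as in Appendix A, and set
$$h=[f],\qquad\delta=\|h-f^*\|_P,\qquad\delta_n^2=P_n(h-f^*)^2,$$
$$Z=\frac{s^2\Pi^2}n,\qquad S=Z-\frac{\|r\|^2}n .$$
Then $S=Z(2D-D^2)\ge ZD$. If $\Pi=0$, then $f$ is constant, $S=0$, and Step 2 is trivial.

Apply Lemma 1 to the residuals $y_i-g(x_i)$, with $\theta_j=|c_j|\tau_j/3$ and $I_j=\{i:w_j^{\rm T}x_i+b_j<\tau_j\}$. The $\zeta_i$ are i.i.d. in $[0,1/3]$ with mean $\sum_j\theta_jq_j$. The variable $(y-g)^2-v^2$ is bounded, with mean $\|g-f^*\|_P^2$ and second moment at most $25$ times that.

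By minimality of $\Pi$ and Bernstein's inequality, $Z\le P_nv^2+U$ with probability at least $1-n^{-2}$, where
$$U=C\Big(\|g-f^*\|_P^2+\sum_j|c_j|\Big(\frac{\varepsilon^2}{\tau_j}+\tau_jq_j\Big)+\sqrt{\frac n{p_F}}+\frac{\log n}n\Big).$$
Lemma 1 with $g=0$ also gives $Z\le C$. Since $|y_i-h(x_i)|\le|r_i|$,
$$P_n\big[(y-h)^2-v^2\big]+S\le U. \tag{7}$$
At a test point, $\mathbb E(F(x_*,a_*)-f(x_*))^2\le\Pi^2\kappa/p_F$. Hence
$$\mathcal E\le2\delta^2+Cn/p_F. \tag{8}$$

**Step 2: the slack $S$ controls the non-affine part of $f$.** The letter $\ell$ always denotes an affine function of $x$. Let $\mathcal A$ consist of the functions $\psi=\ell_+$ with $\|\psi\|_P\le1$ and $\psi\le\sqrt{n/\Lambda}$ on the unit ball. Define $\mathcal K_1=\{0\}$ and
$$\mathcal K_{l+1}=\operatorname{absconv}\big(\mathcal A\cup\{(\ell+k)_+-\ell_+:\ \ell\text{ affine},\ k\in\mathcal K_l\}\big).$$
Every $k\in\mathcal K_l$ satisfies $\|k\|_P\le1$ and $|k|\le\sqrt n$. We claim that
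$$f=\ell+k,\qquad k\in\rho\,\mathcal K_L,\qquad\rho\le\frac{CL^2}\varepsilon\Big(S+\delta_n^2+\varepsilon^2+\frac\Lambda n\Big). \tag{9}$$

Let $E=\{|v|\ge\sigma_v/2\}$, so that $P(E\mid x)\ge\sigma_v^2/8$. Write $\|\psi\|_E^2=P_n[\psi^2\mathbf 1_E]$. By the relative Vapnik–Chervonenkis inequalities [22], with probability at least $1-n^{-2}$ all half-spaces $H$ satisfy
$$P(H)\le CP_n(H\cap E)+C\Lambda/n,\qquad P_n(H)\le2P(H)+C\Lambda/n .$$

Integrate these inequalities over the level sets of $\psi=\ell_+$. The second gives $\mathbb E\sup_{\mathcal A}P_n\psi^2\le C$, since $\psi^2\le n$ on the exceptional event. The first, together with $\sup\psi\le\|\psi\|_P+2\|\nabla\ell\|$, gives
$$\psi\in C\big(\|\psi\|_E+\|\nabla\ell\|\sqrt{\Lambda/n}\big)\mathcal A. \tag{10}$$

In the recursion $\hat g_\nu=\text{const}+\sum_{\nu'}c_{\nu\nu'}(\hat g_{\nu'})_+$, replace every ReLU by the identity. This defines affine functions $\ell_\nu$ with $\|\nabla\ell_\nu\|\le\alpha_\nu$. Put $k_\nu=\hat g_\nu-\ell_\nu$ and $\psi_\nu=(-\ell_\nu)_+$. Then $k_\nu=0$ in the first layer, and afterwards
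$$k_\nu=\sum_{\nu'}c_{\nu\nu'}(N_{\nu'}+k_{\nu'})=\sum_{\nu'}c_{\nu\nu'}\big(\psi_{\nu'}+(\ell_{\nu'}+k_{\nu'})_+-(\ell_{\nu'})_+\big).$$

The second expression, (10) and induction give $k_{\rm out}\in\rho'\mathcal K_L$, where
$$\rho'=C\sum_{\nu\text{ hidden}}\pi_\nu\big(\|\psi_\nu\|_E+\alpha_\nu\sqrt{\Lambda/n}\big).$$
The first expression and $\|\psi_\nu\|_E\le\|N_\nu\|_E+\|k_\nu\|_E$ give
$$\sum_{\nu\text{ hidden}}\pi_\nu\|\psi_\nu\|_E\le L\sum_{\nu\text{ hidden}}\pi_\nu\|N_\nu\|_E .$$

On $E$ we have $\sigma_v/2\le|r_i|+|h(x_i)-f^*(x_i)|$. Hence the fraction of samples in $I_\nu\cap E$ is at most $C(\mu_\nu Z+\delta_n^2)$. By (6) and Lemma 2,
$$\|N_\nu\|_E\le C\alpha_\nu\big(\sqrt{\mu_\nu Z}+\delta_n\big)+s\sqrt{2D_\nu/n}\le C\big(D_\nu\sqrt Z+\sqrt{D_\nu}\,(\delta_n+\varepsilon)\big).$$
In each layer, $\sum\pi_\nu D_\nu\le D$ and $\sum\pi_\nu\sqrt{D_\nu}\le\sqrt D$. Multiplying by $\Pi\le2\sqrt Z/\varepsilon$ yields
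$$\rho=\Pi\rho'\le\frac{CL^2}{\varepsilon}\Big(ZD+\sqrt{ZD}\,\big(\delta_n+\varepsilon+\sqrt{\Lambda/n}\big)\Big).$$
Since $ZD\le S$, this proves (9).

**Step 3: uniform deviations.** For a $[-1,1]$-valued function $h$ and $z\in\{y,f^*(x)\}$, let
$$Q_h=(z-h)^2-(z-f^*)^2 .$$
Then $PQ_h=\|h-f^*\|_P^2$, and $Q_h$ is 4-Lipschitz in $h$.

For a class of such functions, let $X_\delta$ be the supremum of $|(P_n-P)Q_h|$ over its members with $\|h-f^*\|_P\le\delta$. Talagrand's inequality [22] gives
$$X_\delta\le2\,\mathbb EX_\delta+C\big(\delta\sqrt{t/n}+t/n\big)$$
with probability at least $1-e^{-t}$. A union bound over $\delta=2^j\delta_0$ gives the following rule.

> **(P)** Suppose that $\delta_0^2\ge C(\log n)/n$ and $\mathbb EX_\delta\le\delta^2/100$ for all $\delta\ge\delta_0$. Then, with probability at least $1-n^{-3}$, the whole class satisfies $|(P_n-P)Q_h|\le\frac14\|h-f^*\|_P^2+\delta_0^2$.

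We apply it to $h=[\ell+k]$ with $k\in\rho\mathcal K_L$, for fixed $\rho$. By symmetrization and contraction, it suffices to bound the Rademacher averages of the two terms in
$$h-f^*=([\ell]-f^*)+([\ell+k]-[\ell]).$$
Given the sample, the hyperplanes $\ell(x_i)=j/n$, $|j|\le n^2$, divide the space of affine functions into at most $e^{C\Lambda}$ cells.

*First term.* Its $P$-norm is at most $\delta+\rho$. Let $\mathcal R$ be its expected Rademacher average. By symmetrization and contraction, its largest squared empirical norm has expectation at most $(\delta+\rho)^2+C\mathcal R$. Choosing one function per cell gives
$$\mathcal R\le C\sqrt{\Lambda/n}\,\big((\delta+\rho)^2+C\mathcal R\big)^{1/2}+1/n .$$
Hence $\mathcal R\le C\big((\delta+\rho)\sqrt{\Lambda/n}+\Lambda/n\big)$.

*Second term.* It lies in $2\rho\mathcal K_{L+1}$, because $[t]=(t+1)_+-(t-1)_+-1$. With random signs $\xi_i$ and $t>0$, put
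$$M_l=\mathbb E_\xi\exp\Big(t\sup_{k\in\mathcal K_l}\sum_i\xi_ik(x_i)\Big),\qquad b^2=1+\sup_{\mathcal A}P_n\psi^2 .$$
Moving $\ell$ within its cell changes the sum for a generator of $\mathcal K_{l+1}$ by at most one. For fixed $\ell$, the map $k\mapsto(\ell+k)_+-\ell_+$ is a coordinatewise contraction fixing zero. Such maps do not increase this exponential moment [23, eq. (4.20)]. Therefore
$$M_{l+1}\le2e^{C\Lambda+t}\big(e^{t^2nb^2/2}+M_l\big),$$
and so $\log M_{L+1}\le CL(\Lambda+t)+t^2nb^2/2$. Optimizing over $t$ and using $\mathbb Eb^2\le C$, the Rademacher average of $\mathcal K_{L+1}$ is at most $C\sqrt{L\Lambda/n}$.

Now apply (P) for dyadic $\rho\in[1/n,2n]$; the conclusion is trivial for larger $\rho$. With probability at least $1-n^{-2}$, for all $\rho$, all such $h$ and both choices of $z$,
$$|(P_n-P)Q_h|\le\tfrac14\|h-f^*\|_P^2+C\big(\rho\sqrt{L\Lambda/n}+L\Lambda/n\big). \tag{11}$$

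**Step 4: conclusion.** Return to $h=[f]$, and let $T$ be the larger of its two deviations in (11). For large enough $C_0$, (9) and (11) give
$$T\le\tfrac14\delta^2+\tfrac1{10}(S+\delta_n^2)+T_0, \tag{12}$$
with $T_0=C\varepsilon^2$.

By (7), $\delta^2+S\le U+T$. Also $\delta_n^2\le\delta^2+T$, so $S+\delta_n^2\le U+2T$. Substituting into (12) gives $T\le U+2T_0$, and hence
$$\delta^2\le2U+2T_0. \tag{13}$$
Together with (8), this proves (4). ∎

### D. Proof of Theorem 3

Part (a) is Theorem 2 with $g=f^*$, written as one always-active neuron. We prove (b) and (c) together. Let $L'=L$ in (b) and $L'=2$ in (c), so that $q=n^{-2/(L'+1)}m^{-4}$.

With probability tending to one, three facts hold:

- No cube vertex is observed more than $m$ times, by a union bound. Hence $P_n\le4mP$ as measures on the inputs, given the next fact.
- $P_n\{e_0\}\le2q$, since $nq\to\infty$.
- At least $n/4$ vertices are observed exactly once. Their expected number is at least $0.3n$, and the bounded differences inequality applies.

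Define the training gain $\Gamma(F)=P_ny^2-P_n(y-F)^2$.

*Cost of memorizing.* Let $M$ equal the average label at each observed input, and zero at the other inputs. On the cube, its Fourier coefficients have $\ell_1$-norm at most $2^{m/2}$. Each parity is a zigzag function of a sum of coordinates. It therefore has the form (3) with at most $m$ neurons and $\sum|c_j|\le2m^2$.

The values at $e_0$ and $0$ can be corrected with the functions $x^{(0)}$ and $1-\sqrt m\,|x^{(1)}|-x^{(0)}$. Thus $M$ is realized at every depth with
$$\Pi\le\Pi_0:=Cm^2\sqrt n .$$
For $t\in[0,1]$,
$$\Gamma(tM)=(2t-t^2)P_nM^2\ge t/16 .$$

*Consequences of a small error.* Suppose that a solution $F$ has $\mathcal E<q/100$. Write $\Gamma=\Gamma(F)$ and $B=\Pi(F)$. Then $F$ solves (2) with this $B$. The error bound implies
$$|F(0)|<0.1,\qquad F(e_0)>0.4,\qquad\|[F]\|_P^2\le q .$$
Clipping does not decrease the gain, so
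$$\Gamma\le2P_n|[F]|\le4\sqrt{mq}<1/32. \tag{14}$$

We next show that
$$\Gamma\ge\tfrac1{32}(B/\Pi_0)^{2/L'}. \tag{15}$$
In (c), compare $F$ with $tM$ for $t=\min(1,B/\Pi_0)$, and note that (14) excludes $t=1$. In (b), comparison with $M$ and (14) give $\lambda L\Pi_0^{2/L}\ge1/32$. Comparison with the zero network gives $\Gamma\ge\lambda LB^{2/L}$. Together these give (15).

*Removing the signal.* Let $\omega$ be the norm of the column of $W_1$ that multiplies $x^{(0)}$, divided by $\|W_1\|_{\rm F}$. Then
$$B\omega\ge F(e_0)-F(0)\ge0.3 .$$
Let $F_0$ be the network with that column set to zero, so that $\Pi(F_0)=B\sqrt{1-\omega^2}$. With $t=1/(25B^2)\le1/2$, the network $(1+t)F_0$ is feasible in (2).

On the sample, $F_0$ differs from $F$ only at $e_0$, where it equals $F(0)$. Hence $\Gamma(F_0)\ge\Gamma-3q$. Since $|F|\le0.1+B$ and $B\ge0.3$, we also have $|F|\le CB\,|[F]|$. Hence $P_nF_0^2\le P_nF^2\le CB^2mq$.

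By optimality,
$$\Gamma\ge\Gamma\big((1+t)F_0\big)=(1+t)\Gamma(F_0)-t(1+t)P_nF_0^2 .$$
This gives $\Gamma\le CmqB^2$. Combined with (15), it yields
$$(32\Gamma)^{L'}\ge\frac{\Gamma}{Cmq\,\Pi_0^2}.$$
By (14), it follows that $(C\sqrt{mq})^{L'+1}\ge\Pi_0^{-2}$, and so
$$q\ge cn^{-2/(L'+1)}m^{-11/3}.$$
For large $n$, this contradicts the choice of $q$. ∎

### E. Proof of Theorem 4

**Part (a).** Here $\varepsilon=n^{-4/5}$. Let $K=\lceil n^{1/5}\rceil$, and let $g$ interpolate $f^*$ linearly at the knots $t_j=(j/K)^2$. Then
$$g(x)=\frac K2x+\sum_{j=1}^{K-1}c_j(x-t_j)_+,\qquad|c_j|\le K/j^2 .$$
On $[t_j,t_{j+1}]$, the error is at most $C/((j+1)K)$. Hence $\|g-f^*\|_P^2\le C\varepsilon\log n$.

Use the margin $1/K$ for the linear term, and $\tau_j=\varepsilon K/j\le t_j$ for the others. These margins are admissible for large $n$, and $q_j\le2t_j$. Steps 1 and 2 of Appendix C give (7)–(9) with $U\le C\varepsilon\log n$. They also give $\Pi,\rho\le C/\varepsilon$, so the coefficients of $\ell$ in (9) are at most $n^2$.

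It remains to sharpen (11). We have $\mathcal K_2=\operatorname{absconv}\mathcal A$. If $\psi\in\mathcal A$ is nonzero somewhere in $[u,1-u]$, then it is affine on a support of length at least $u$ in $[0,1]$. Its height is then at most $Cu^{-1/2}$, and its slope is at most $Cu^{-3/2}$. On $[u,1-u]$, each $k\in\rho\mathcal K_2$ is therefore a difference of two convex functions obeying these bounds multiplied by $\rho$.

Bounded Lipschitz convex functions on $[0,1]$ have sup-norm entropy at most $C\gamma^{-1/2}$ at scale $\gamma$ [24]. Apply this, rescaled, on the dyadic intervals $[u,2u]$ and $[1-2u,1-u]$ with $\gamma^2\le u\le1/4$, at accuracy $\gamma\,(u\log(3/\gamma))^{-1/2}$. Use the bracket $[-1,1]$ on the two remaining end intervals, and a grid for $\ell$.

The $L_2(P)$ bracketing numbers of the functions $[\ell+k]$, and hence of the $Q_h$, then satisfy
$$\log N_{[\,]}(\gamma)\le C(\rho/\gamma)^{1/2}\log^2(3/\gamma)+C\log(n/\gamma).$$
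For $n^{-1/2}\le\delta\le2$, it follows that
$$\mathcal J:=n^{-1/2}\int_0^\delta\sqrt{1+\log N_{[\,]}(\gamma)}\,d\gamma\le Cn^{-1/2}\big(\rho^{1/4}\delta^{3/4}+\delta\big)\log n .$$
The bracketing maximal inequality [25, Lemma 3.4.2] gives $\mathbb EX_\delta\le C\mathcal J(1+\mathcal J/\delta^2)$. Thus (P) applies, for dyadic $\rho\le C/\varepsilon$, with
$$\delta_0^2=C\varepsilon(1+\rho)^{2/5}(\log n)^{8/5}.$$

By Young's inequality, $\delta_0^2\le c'\varepsilon\rho+C(c')\,\varepsilon(\log n)^3$ for any $c'>0$. With (9) and small $c'$, this gives (12) with $T_0=C\varepsilon(\log n)^3$. Now (13) and (8) prove (a).

**Part (b).** Put
$$H=n^{-4/11}(\log n)^{-2},\qquad u=H^2(\log n)^3 .$$
Suppose that a solution $F$ has $\mathcal E\le H^2$. We show that $\mathcal E\ge cH^2$. All events used below have probability tending to one and do not depend on $\lambda$. Let $e_i=F(x_i)-f^*(x_i)$.

*Step 1: optimality conditions.* These are standard for adaptive splines; compare [26], [27]. Write
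$$F=c_0+\sum_jc_j\big(s_j(x-t_j)\big)_+,\qquad s_j=\pm1,$$
plus the skip term if there is one. At the optimum, $\Omega=2\sum_j|c_j|$. By Carathéodory's theorem, $F$ is optimal among networks of all widths.

For $\lambda>0$, let $R_i=y_i-F(x_i)$ and
$$\Phi_\pm(t)=P_n\big[R\,(\pm(x-t))_+\big].$$
The first-order conditions are
$$P_nR=0,\qquad|\Phi_\pm|\le\lambda,\qquad\Phi_{s_j}(t_j)=\lambda\operatorname{sign}c_j. \tag{16}$$
The difference $\Phi_+-\Phi_-=P_n[Rx]$ is constant, and it is zero with a skip connection. For $\lambda=0$, convex duality provides a multiplier $R$ that satisfies (16) with $1$ in place of $\lambda$.

The function $\Phi_-$ is affine between consecutive samples and constant outside their range. Its slope jumps by $R_i/n$ at $x_i$. It is nonconstant if $F$ has a neuron. Convex kinks of $F$ maximize $\Phi_-$, and concave kinks minimize it.

If both gaps adjacent to $x_i$ contain a kink in their interior, then $\Phi_-$ is constant and extremal on their union. Consequently, $F$ is either affine on one of the two gaps, or convex or concave on their union.

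*Step 2: from test error to sample error.* Let $\gamma_i$ be half the distance from $x_i$ to the nearest other sample or endpoint of $[0,1]$. Divide $[x_i-\gamma_i,x_i+\gamma_i]$ into eight equal intervals.

On at least one of them, $|F-f^*(x_i)|\ge|e_i|/2$ throughout. Otherwise, choose in each interval a point where this fails. By Step 1, interpolation across $x_i$ and extrapolation from the innermost and outermost points on one side would give $|e_i|<|e_i|$.

Let $\omega_i$ be the oscillation of $f^*$ on $[x_i-\gamma_i,x_i+\gamma_i]$. These neighbourhoods do not overlap, so $\sum_i\omega_i\le1/2$ and
$$\sum_i\gamma_i\big(\min(|e_i|,1)-2\omega_i\big)_+^2\le16\,\mathcal E .$$

Let $I$ be one of $[0,u]$, $[1-u,1]$, $[0,H]$ and $[1/4,3/4]$. With probability tending to one, all $\gamma_i\ge n^{-3}$. The sum $\sum_{x_i\in I}1/\gamma_i$, restricted to such terms, has expectation at most $Cn^2|I|\log n$. By Markov's inequality, we may assume that it is at most $n^2|I|(\log n)^2$. The Cauchy–Schwarz inequality then gives
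$$P_n\big[\min(|e|,1)\mathbf 1_I\big]\le4H\sqrt{|I|}\,\log n+1/n.\tag{17}$$

We may also assume $P_n(I)\asymp|I|$. For $|I|=u$, the right side of (17) is $o(u)$. Hence $[0,u]$ and $[1-u,1]$ each contain a sample with $|F|\le1$.

All samples between these two also have $|F|\le1$. This is clear for $\lambda=0$. For $\lambda>0$, suppose that the largest value among them exceeds $1$, and let $x_k$ be the leftmost sample attaining it. There is a concave kink between the neighbours of $x_k$, so $x_k$ minimizes $\Phi_-$. Then $R_k\ge0$, which gives $F(x_k)\le y_k\le1$, a contradiction. The lower bound is symmetric.

*Step 3: small $\lambda$.* Partition $[1/4,3/4]$ into $K'=\lceil n^{3/11}\rceil$ equal cells, and let $T_j$ be the tent of height one on cell $j$. Each tent is a combination of three ReLUs. By (16),
$$|P_n[(v-e)T_j]|\le16K'\lambda .$$
This also holds for $\lambda=0$, where $e=v$.

A comparison of second and fourth moments gives $\mathbb E|P_n[vT_j]|\ge c/\sqrt{nK'}$. By the bounded differences inequality, we may assume $\sum_j|P_n[vT_j]|\ge c\sqrt{K'/n}$. Therefore
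$$P_n\big[|e|\mathbf 1_{[1/4,3/4]}\big]\ge cn^{-4/11}-C\lambda n^{6/11}.$$
By Step 2, the left side is $O(H\log n)=o(n^{-4/11})$. Thus $\lambda\ge cn^{-10/11}$.

*Step 4: large $\lambda$.* Comparison with the zero network gives $\sum_j|c_j|\le1/(2\lambda)$. The two samples found in Step 2 bound the average slope of $F$. Hence $F$ is $C(1+1/\lambda)$-Lipschitz, with or without the skip term, and $|e|\le C(1+u/\lambda)$ on $[0,u]$.

By Kolmogorov's maximal inequality, we may assume
$$\sup_{z\le H}|P_n[v\mathbf 1\{x\le z\}]|\le\sqrt{H/n}\,\log n .$$
Combining this with (17) and Step 3, for all $t\le H$,
$$|\Phi_-(t)|\le CH\Big(\sqrt{\frac Hn}\log n+H^{3/2}\log n+\frac1n+u+\frac{u^2}\lambda\Big)\le\frac\lambda4 .$$

Suppose that $F$ has a concave kink at some $t\in(0,H)$. Then (16) forces $\Phi_+(t)=-\lambda$, and so $P_n[Rx]\le-3\lambda/4$. This is impossible with a skip connection.

Without one, it implies that $\Phi_->-\lambda$ everywhere and that $\Phi_+<\lambda$ on $(-\infty,H]$. By (16), there is then no neuron $-(t'-x)_+$, and no neuron $+(x-t')_+$ with $t'\le H$. All remaining neurons are non-increasing on $[0,H]$.

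Thus $F$ is either convex or non-increasing on $[0,H]$. The function $f^*$ is strictly concave and increasing, and $f^*(Hz)=\sqrt H f^*(z)$. Take short intervals of length $cH$ around $H/4$, $H/2$ and $3H/4$. If each contained a point with $|F-f^*|<c\sqrt H$, then $F$ could be neither convex nor non-increasing.

Hence $|[F]-f^*|\ge c\sqrt H$ throughout one of these intervals, and $\mathcal E\ge cH^2$. ∎
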